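\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\setlist[enumerate]{label={\upshape(\roman*)},noitemsep}

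\title{Metrizing Weak Convergence with Stationary Kernels,\\ and Why No Borel Criterion Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the maximum mean discrepancy (MMD) of a continuous stationary kernel metrizes weak convergence, with no assumption of decay at infinity, and it determines how simple an answer to this question can be. On $\R^d$, and on every other non-compact, second countable, locally compact abelian group, a characteristic stationary kernel fails exactly when some probability measure is the MMD limit of probability measures whose entire mass leaves every compact set. This depends only on the null sets of the spectral measure near the origin. For all kernels on $\R^d$ built from decaying and periodic ones by sums, products, series and linear maps, the criterion becomes explicit: the spectral measure must have full support and must not be carried, near the origin, by countably many parallel hyperplanes. Our main theorem is that no Borel criterion covers all kernels. The stationary kernels that metrize weak convergence form a complete coanalytic set, and so do the bounded Lipschitz kernels that metrize it on any non-compact Polish space.
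\end{abstract}

\section{Introduction}

A kernel $k$ turns each probability measure $P$ into a function $f_P$ in its reproducing kernel Hilbert space (RKHS) $\HH_k$, and the maximum mean discrepancy (MMD) is the resulting distance $d_k(P,Q):=\norm{f_P-f_Q}_k$. Since it can be estimated by averaging kernel values, the MMD serves as a test statistic \citep{gretton12}, as a loss for estimation \citep{briol19} and as an objective for quadrature \citep{chen10}.

All these methods take a small MMD as evidence that two distributions are close. The basic guarantee behind this reading is that $d_k(P_n,P)\to0$ holds exactly when $P_n\to P$ weakly. A kernel with this property is said to \emph{metrize weak convergence}. It is then \emph{characteristic}, meaning that $d_k(P,Q)=0$ only for $P=Q$, but the converse can fail.

The kernels most used in practice are \emph{stationary}, that is, of the form $k(x,y)=\kappa(x-y)$. To see whether such a kernel is characteristic, one only has to look at the support of its spectral measure. No comparable test is known for metrization, even on the real line. This paper therefore asks:
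\begin{quote}
Can one tell from a kernel, or from its spectral measure, whether its MMD metrizes weak convergence?
\end{quote}
We give such a test for a class that contains the usual stationary kernels and all their combinations. We then prove that no Borel test works in general.

\subsection{Earlier results, contributions and outline}

\citet{guilbart78} constructed kernels that metrize weak convergence on separable metric spaces. \citet{sri10} asked which kernels do so. They gave sufficient conditions on compact spaces and for stationary kernels on $\R^d$, and they completely solved the companion problem of separation.

\begin{theorem}[\citealp{sri10}]\label{thm:support}
A continuous stationary kernel on $\R^d$ is characteristic if and only if its spectral measure has full support.
\end{theorem}

The same holds on non-compact locally compact abelian groups \citep{fukumizu09}. For a while, metrization seemed to be just as simple: \citet[Thm.~12]{simon18} stated that, on a locally compact space, every bounded continuous characteristic kernel metrizes weak convergence. \citet[Thms.~7 and~9]{simon23} refuted this statement and replaced it by the following one, whose sufficiency parts extend \citet{sri10} and \citet{sri16}.

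\begin{theorem}[\citealp{simon23}]\label{thm:source}
Let $k$ be a bounded continuous kernel on a locally compact Hausdorff space $\X$, and consider regular Borel measures. If $\X$ is compact, $k$ metrizes weak convergence if and only if it is characteristic. If $\X$ is not compact and $\HH_k\subset\Cz$, it does so if and only if $d_k$ separates all finite signed measures.
\end{theorem}

Two features of this result matter here. First, the only obstruction is mass that escapes to infinity. Indeed, a bounded continuous characteristic kernel on a Polish space always controls the convergence of \emph{tight} sequences \citep{barp24}. The assumption $\HH_k\subset\Cz$, that RKHS functions vanish at infinity, makes the obstruction easy to analyze, because escaping mass can then only be mistaken for the null measure.

Second, that assumption excludes natural kernels, such as sums with a periodic component or additive kernels. \citet{barp24} gave a sufficient condition for tightness that does not need it, and \citet{modeste24} described all translation invariant MMDs on $\R^d$ and studied their topologies. It is easy to see from almost periodic kernels that full support alone is not enough, and we claim no novelty for this remark. But, to our knowledge, the stationary kernels that metrize weak convergence have not been characterized, and it was not known whether some restriction like those of Theorem~\ref{thm:source} is unavoidable.

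\paragraph{Contributions.}
Theorem~\ref{thm:exact} characterizes metrization for all continuous stationary kernels. It shows that if the MMD can miss the escape of some mass, then it can miss the escape of all the mass, and that, given full support, only the lowest frequencies matter. Theorem~\ref{thm:tame} turns this into an explicit spectral test for a class of kernels on $\R^d$ that contains the $\Cz$ and the periodic kernels and is closed under the usual operations.

Our main result, Theorem~\ref{thm:main}, shows that metrization is a \emph{complete coanalytic} property of a stationary kernel. So it is not equivalent to any Borel condition on the kernel or its spectral measure, nor to the existence of a certificate that can be checked by such a condition. This remains true for real analytic kernels that are uniformly close to the Gaussian kernel (Cor.~\ref{cor:gauss}). The proof also gives concrete examples, such as a kernel that controls convergence to every distribution with a finite mean but not to the Cauchy distribution (Cor.~\ref{cor:tails}). Finally, Theorem~\ref{thm:polish} drops stationarity: on a Polish space, metrization is a Borel property if and only if the space is compact. Hence a restriction on the kernel, as in Theorem~\ref{thm:source}, is needed on \emph{every} non-compact Polish space if the criterion is to be Borel.

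Our methods have several ancestors. The model for Theorem~\ref{thm:main} is the theorem of \citet{kaufman84} and Solovay that the closed sets of uniqueness for trigonometric series form a complete coanalytic set; see \citet{kl87}. Our spectral measures are generalized Riesz products, here with coefficients that depend on the frequency. Weak limits of characters are a standard tool for studying such measures \citep{hmp86}, and limits given by probability measures are familiar from rank one transformations \citep{janvresse15}.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:suff} gives a sufficient condition, Section~\ref{sec:exact} the exact one, and Section~\ref{sec:tame} its explicit form. Section~\ref{sec:main} proves the main theorem and Section~\ref{sec:polish} carries it to Polish spaces. We conclude in Section~\ref{sec:conclusion}.

\subsection{Notation, definitions, background}\label{sec:prelim}

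\paragraph{Measures and MMDs.}
All spaces are Polish, all measures are finite and Borel, and all kernels are real, bounded and continuous. We write $\N=\{1,2,\dots\}$, $\mu(f)=\int f\dd\mu$, and $\PP$ for the probability measures. A signed measure $\mu$ has the embedding $f_\mu=\int k(\cdot,x)\dd\mu(x)\in\HH_k$, which satisfies $\langle f_\mu,h\rangle_k=\mu(h)$, and we set $\norm{\mu}_k=\norm{f_\mu}_k$. Weak convergence of non-negative measures implies convergence in $\norm{\cdot}_k$, since their products converge weakly. We say that $k$ \emph{controls convergence to} $P\in\PP$ if $d_k(P_n,P)\to0$ implies $P_n\to P$ weakly for all sequences in $\PP$. Thus $k$ metrizes weak convergence if and only if it controls convergence to every $P$.

\paragraph{Stationary kernels.}
Throughout, $G$ is a non-compact, second countable, locally compact abelian group. Its dual group $\Gamma$ is second countable and has no isolated point, and $e_x(\xi)$ denotes the value of $\xi\in\Gamma$ at $x\in G$. The reader may keep in mind $G=\Gamma=\R^d$ and $e_x(\xi)=e^{ix\cdot\xi}$. We fix symmetric compact sets $\{0\}\subset K_1\subset K_2\subset\cdots$ such that each compact subset of $G$ lies in one of them. A sequence $(Q_n)$ in $\PP$ \emph{escapes} if $Q_n(K_j)\to0$ for every $j$.

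For measures $\mu$ on $G$ and $\nu$ on $\Gamma$, put $\hat\mu(\xi)=\int e_x(\xi)\dd\mu(x)$ and $\hat\nu(x)=\nu(e_x)$, so that $\mu(\hat\nu)=\nu(\hat\mu)$. By Bochner's theorem, a stationary kernel $k(x,y)=\kappa(x-y)$ satisfies $\kappa=\hat\Lambda$ for a symmetric non-negative measure $\Lambda$, its \emph{spectral measure}. We use the word kernel for both $k$ and $\kappa$. One has
\[
\norm{\mu}_k^2=\int|\hat\mu|^2\dd\Lambda .
\]
If $\Lambda$ has full support, $d_k$ therefore separates all signed measures. We will use four standard facts.
\begin{enumerate}[label={(F\arabic*)}]
\item\label{F1} If $(\mu_n)$ is bounded in total variation and $\norm{\mu_n}_k\to0$, then $\hat\mu_n\to0$ in $L^2(\nu)$, and so $\mu_n(\hat\nu)\to0$, for every non-negative $\nu\ll\Lambda$.
\item\label{F2} Trigonometric polynomials, i.e.\ linear combinations of the $e_x$, are dense in $L^1(\nu)$ and $L^2(\nu)$. Taking squared moduli, the non-negative ones are dense among the non-negative elements of $L^1(\nu)$.
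\item\label{F3} For every neighborhood $U$ of $0$ in $\Gamma$, some $B\in\PP$ has $\hat B=0$ outside $U$. (Normalize the density $|\hat g|^2$, where $g\ne0$ is continuous on $\Gamma$ with small compact support.)
\item\label{F4} Spectral measures converge weakly if and only if their kernels converge locally uniformly (L\'evy's continuity theorem).
\end{enumerate}

\paragraph{Borel and coanalytic sets.}
A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of the product with another Polish space, and \emph{coanalytic} if its complement is analytic. Borel sets are both. A coanalytic set is \emph{complete} if every coanalytic subset of $\N^\N$ is its preimage under a continuous map. Such a set is not analytic, hence not Borel.

A \emph{tree} is a set of finite sequences in $\N$ that contains the empty sequence and all initial segments of its elements. It is \emph{well-founded} if it has no \emph{branch}, i.e.\ no infinite sequence whose finite initial segments all belong to it. Subsets of a countable set, and trees in particular, carry the product topology. The well-founded trees form a complete coanalytic set \citep[Thm.~27.1]{kechris95}. So a coanalytic set is complete as soon as its preimage under some continuous map is the set of well-founded trees.

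\section{A sufficient condition to control weak convergence}\label{sec:suff}

In this section and the next, $k$ is a stationary kernel on $G$ whose spectral measure $\Lambda$ has full support. We first isolate the escaping part of a sequence. This is also the mechanism behind Theorem~\ref{thm:source}, but the escaping part may now have a non-zero limit in $\HH_k$.

\begin{lemma}\label{lem:escape}
If $k$ does not control convergence to $P$, then there are $c\in(0,1]$, a non-negative measure $P'$ of mass $1-c$ and an escaping sequence $(Q_j)$ with $\norm{P'+cQ_j-P}_k\to0$.
\end{lemma}

\begin{proof}
There is a sequence $(P_n)$ with $d_k(P_n,P)\to0$ that stays outside a weak neighborhood of $P$. Passing to a subsequence, it converges vaguely to a measure $P'\ge0$ of mass $1-c\le1$. If $c=0$, the convergence is weak, so $d_k(P,P')=0$ and $P'=P$, which is excluded. Hence $c>0$.

Let $g_j:G\to[0,1]$ be continuous, compactly supported and equal to $1$ on $K_j$. For fixed $j$, $g_jP_n\to g_jP'$ weakly. Choose $n_j\ge j$ such that $\norm{g_jP_{n_j}-g_jP'}_k$ and $|P_{n_j}(g_j)-P'(g_j)|$ are at most $1/j$. Since $g_jP'\to P'$ in total variation, the measures $(1-g_j)P_{n_j}$ converge to $P-P'$ in $\norm{\cdot}_k$ and their masses tend to $c$. They vanish on $K_j$, and we normalize them to get $Q_j$.
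\end{proof}

Define the \emph{gap} of a probability measure $\nu$ on $\Gamma$ as
\[
\gamma(\nu):=1-\limsup_{x\to\infty}\re\hat\nu(x).
\]
The next result adapts the truncation inequality from the proof of L\'evy's continuity theorem.

\begin{proposition}\label{prop:gap}
Let $\nu_j\ll\Lambda$ be probability measures with $\gamma(\nu_j)>0$. Then $k$ controls convergence to every $P$ such that $\nu_j(1-\re\hat P)/\gamma(\nu_j)\to0$. In particular, if $\nu_j\to\delta_0$ weakly and $\inf_j\gamma(\nu_j)>0$, then $k$ metrizes weak convergence.
\end{proposition}

\begin{proof}
Suppose that $k$ does not control convergence to $P$, and take $c$, $P'$ and $(Q_n)$ from Lemma~\ref{lem:escape}. By \ref{F1},
\[
\nu_j(\re\hat P)=P'(\re\hat\nu_j)+c\lim_nQ_n(\re\hat\nu_j)\le(1-c)+c\,(1-\gamma(\nu_j)).
\]
So $\nu_j(1-\re\hat P)\ge c\,\gamma(\nu_j)$ for all $j$, which proves the first claim. The second follows because $\hat P$ is bounded and continuous with $\hat P(0)=1$.
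\end{proof}

\section{Necessary and sufficient conditions for stationary kernels}\label{sec:exact}

For a symmetric open neighborhood $U$ of $0$ in $\Gamma$, let $k_U$ be the low-frequency part of $k$, whose spectral measure is the restriction $\Lambda|_U$.

\begin{theorem}\label{thm:exact}
Suppose that $\Lambda$ has full support. For any such $U$, the following are equivalent.
\begin{enumerate}
\item\label{e1} $k$ metrizes weak convergence.
\item\label{e2} No escaping sequence converges in $d_k$ to a probability measure.
\item\label{e3} No escaping sequence converges in $d_{k_U}$ to a probability measure.
\item\label{e4} For every $P\in\PP$, some $h\in\HH_{k_U}$ satisfies $P(h)>\limsup_{x\to\infty}h(x)$.
\end{enumerate}
\end{theorem}

By \ref{F1}, condition \ref{e3} involves only the null sets of $\Lambda|_U$. This gives a localization principle.

\begin{corollary}\label{cor:local}
If two spectral measures have full support and the same null sets in some neighborhood of $0$, then either both kernels metrize weak convergence or neither does.
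\end{corollary}

Lemma~\ref{lem:escape} provides an escaping sequence whose limit $(P-P')/c$ has mass one, but this limit is a signed measure. The main step towards Theorem~\ref{thm:exact} is to remove its negative part by smoothing.

\begin{lemma}\label{lem:positive}
For every signed measure $\sigma$ on $G$ with $\sigma(G)=1$, there is $\rho\in\PP$ with $\sigma*\rho\in\PP$.
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:positive}]
We use the following fact \citep[Thm.~2.6.3]{rudin62}: if $f\in L^1(G)$, $\hat f(0)=0$ and $\epsilon>0$, then some $v\in L^1(G)$ has $\hat v=1$ near $0$ and $\norm{f*v}_1<\epsilon$. Take $v_0\in L^1(G)$ with $\hat v_0=1$ near $0$, and apply the fact to $f=(\delta_0-\sigma)*v_0$ and $\epsilon=1/2$ to get $v_1$. Then $v=\re(v_0*v_1)$ has $\hat v=1$ on a neighborhood $U_0$ of $0$, and the signed measure $\eta=(\delta_0-\sigma)*v$ has total variation at most $1/2$.

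Take $B\in\PP$ with $\hat B=0$ outside $U_0$, and define the finite non-negative measure
\[
\rho_0=B*\sum_{n\ge0}|\eta|^{*n}.
\]
As $\hat\rho_0$ vanishes outside $U_0$, we have $v*\rho_0=\rho_0$. Therefore
\[
\sigma*\rho_0=\rho_0-\eta*\rho_0\ \ge\ \rho_0-|\eta|*\rho_0=B\ \ge\ 0 ,
\]
and $\rho=\rho_0/\rho_0(G)$ is as required.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:exact}]
If $(Q_n)$ escapes and $\rho\in\PP$, then $(Q_n*\rho)$ escapes, by dominated convergence. Also $\norm{\mu*\rho}_k\le\norm{\mu}_k$ for every $\mu$, since $|\hat\rho|\le1$.

An escaping sequence has no weak limit, so \ref{e1} implies \ref{e2}. If \ref{e1} fails, Lemma~\ref{lem:escape} gives an escaping sequence with $\norm{Q_n-\sigma}_k\to0$ and $\sigma(G)=1$. With $\rho$ from Lemma~\ref{lem:positive}, $Q_n*\rho$ converges to $\sigma*\rho\in\PP$, so \ref{e2} fails.

Since $d_{k_U}\le d_k$, \ref{e3} implies \ref{e2}. Conversely, with $B$ from \ref{F3}, we have $d_k(Q_n*B,P*B)\le d_{k_U}(Q_n,P)$, so \ref{e2} implies \ref{e3}.

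If $(Q_n)$ escapes and $d_{k_U}(Q_n,P)\to0$, then $P(h)=\lim_n Q_n(h)\le\limsup_{x\to\infty}h(x)$ for all $h\in\HH_{k_U}$. So \ref{e4} implies \ref{e3}. Finally, assume \ref{e3} and let $P\in\PP$. For some $j$, the embedding of $P$ in $\HH_{k_U}$ lies outside the closed convex hull of $\{k_U(\cdot,x):x\notin K_j\}$, since otherwise there would be $Q_j\in\PP$ with $Q_j(K_j)=0$ and $d_{k_U}(Q_j,P)\le1/j$. The Hahn--Banach theorem gives $h$ with $P(h)>\sup_{x\notin K_j}h(x)$.
\end{proof}

Condition \ref{e4} has to be checked for every $P$. In the next section we remove this quantifier for a large class of kernels. Section~\ref{sec:main} shows that it cannot be removed for all of them.

\section{Explicit condition when $G=\R^d$ and $k$ is tame}\label{sec:tame}

Kernels are often assembled from a few building blocks by sums and products \citep{duvenaud13}. The following class is designed to contain everything that can be assembled in this way from the usual stationary blocks.

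\begin{definition}
Let $u\in\R^d$ be a unit vector. A non-negative measure $\nu$ on $\R^d$ is \emph{$u$-atomic} if it is carried by countably many hyperplanes orthogonal to $u$. It is \emph{$u$-decaying} if $\hat\nu(x_n)\to0$ whenever $|x_n|\to\infty$ and $x_n/|x_n|\to u$. A stationary kernel is \emph{tame} if, for every $u$, its spectral measure is the sum of a $u$-atomic and a $u$-decaying measure.
\end{definition}

\begin{lemma}\label{lem:tame}
A stationary kernel is tame if it vanishes at infinity or if its spectral measure is purely atomic. Tameness is preserved by products, by sums and series $\sum_j\kappa_j$ with $\sum_j\kappa_j(0)<\infty$, and by composition with linear maps $A:\R^{d'}\to\R^d$.
\end{lemma}

So Gaussian, Mat\'ern, inverse multiquadric, sinc, cosine and periodic kernels are tame, and so are all their combinations, on any groups of coordinates. So is every kernel whose spectral measure has no singular continuous part.

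\begin{theorem}\label{thm:tame}
A tame kernel on $\R^d$ metrizes weak convergence if and only if its spectral measure $\Lambda$ has full support and there is no neighborhood $U$ of $0$ such that $\Lambda|_U$ is carried by countably many parallel hyperplanes. The ``only if'' part holds for all stationary kernels.
\end{theorem}

On the line, the second condition says that $0$ lies in the support of the non-atomic part of $\Lambda$. For example, the spectral measure of $p(x)=\exp(\cos x+\cos\sqrt2x)$ consists of an atom at each point of the dense set $\Z+\sqrt2\Z$. Hence the three kernels
\[
p(x),\qquad p(x)+\cos(2x)\frac{\sin x}{x},\qquad p(x)+\frac{\sin x}{x}
\]
are characteristic, but only the last metrizes weak convergence: the non-atomic spectrum of the second lies in $1\le|\xi|\le3$. In the plane, $p(x_1)e^{-x_2^2}$ and $p(x_2)e^{-x_1^2}$ both fail. Their sum succeeds, although its spectral measure lives on countably many lines.

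\begin{proof}[Proof of Lem.~\ref{lem:tame}]
The first sentence is clear. For fixed $u$, both kinds of measures are stable under countable sums of finite total mass. A product of kernels corresponds to a convolution of spectral measures, and a convolution is $u$-atomic if both factors are, and $u$-decaying if one factor is. The spectral measure of $\kappa\circ A$ is the image of $\Lambda$ under $A^\top$. If $Au=0$, this image is carried by $u^\perp$. Otherwise, decompose $\Lambda$ with respect to $w=Au/|Au|$. The image of the $w$-atomic part is $u$-atomic because $u\cdot A^\top\xi=Au\cdot\xi$. The image of the other part is $u$-decaying, because $Ax_n$ goes to infinity in direction $w$ when $x_n$ does so in direction $u$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:tame}]
Full support is necessary by Theorem~\ref{thm:support}, and we assume it from now on. Suppose that $\Lambda|_U$ is carried by the hyperplanes $\{u\cdot\xi=c_j\}$, $j\in\N$, where $U$ is an open ball centered at $0$. Dirichlet's simultaneous approximation theorem gives $s_n\to\infty$ with $e^{is_nc_j}\to1$ for every $j$. Then $\delta_{s_nu}$ escapes and converges to $\delta_0$ in $d_{k_U}$. By Theorem~\ref{thm:exact}, $k$ does not metrize weak convergence.

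Conversely, let $k$ be tame and satisfy both conditions. By Proposition~\ref{prop:gap}, it suffices to find, for every ball $U$ centered at $0$, a probability measure $\nu\ll\Lambda|_U$ with $\gamma(\nu)\ge1/d$.

We choose linear subspaces $V_i$ and measures $\nu_i$ one at a time. If $V_1,\dots,V_{i-1}$ do not span $\R^d$, take a unit vector $u$ orthogonal to them. Remove from $U$ the countably many hyperplanes orthogonal to $u$ that have positive $\Lambda$-mass, and let $\mu$ be the restriction of $\Lambda$ to what remains. By assumption, $\mu\ne0$. Let $L_i$ be an affine subspace of least dimension with $\mu(L_i)>0$, let $V_i$ be its direction, and let $\nu_i=\mu|_{L_i}/\mu(L_i)$. As $\mu$ charges no hyperplane orthogonal to $u$, the space $V_i$ is not orthogonal to $u$. So the span grows, and $V_1,\dots,V_m$ span $\R^d$ for some $m\le d$. Put $\nu=\frac1m\sum_i\nu_i$.

Let $w$ be any unit vector, and pick $i$ such that $V_i$ is not orthogonal to $w$. Hyperplanes orthogonal to $w$ meet $L_i$ in subspaces of smaller dimension, so they are $\nu_i$-null. Hence $\nu_i$ is absolutely continuous with respect to the $w$-decaying part $\Lambda'$ of $\Lambda$. If $x_n$ goes to infinity in direction $w$, so does $x_n+y$ for every $y$. Thus $\Lambda'(e_{x_n}f)\to0$ for trigonometric polynomials $f$, and by \ref{F2} for all $f\in L^1(\Lambda')$. This gives $\hat\nu_i(x_n)\to0$ and $\limsup_n|\hat\nu(x_n)|\le1-1/m$. Every sequence going to infinity has a subsequence with a limiting direction, so $\gamma(\nu)\ge1/m\ge1/d$.
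\end{proof}

\section{No Borel condition when $k$ is an arbitrary stationary kernel}\label{sec:main}

Let $\Stat(G)$ be the set of stationary kernels on $G$ with $\kappa(0)=1$. It is a Polish space for locally uniform convergence. By \ref{F4}, we get the same space by working with spectral measures. We can now state our main theorem.

\begin{theorem}\label{thm:main}
The kernels in $\Stat(G)$ that metrize weak convergence form a complete coanalytic set. In fact, there is a continuous map $T\mapsto\kappa_T$ from trees to $\Stat(G)$ such that every $\kappa_T$ has a spectral measure of full support, and $\kappa_T$ metrizes weak convergence if and only if $T$ is well-founded.
\end{theorem}

In contrast, full support is a countable intersection of open conditions. All the kernels $\kappa_T$ separate all signed measures, so the difficulty lies entirely in the step from separation to convergence.

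\begin{remark}[What Theorem~\ref{thm:main} rules out]
A condition is Borel if it is built from values of $\kappa$ and integrals against $\Lambda$ by countably many limits and logical operations. This covers the usual conditions on support, decay, smoothness, integrability and absolute continuity. No such condition is equivalent to metrization, even for $G=\R$. Since the set is not analytic, the theorem also excludes every criterion of the form ``there exists $z$ with $(\kappa,z)\in E$'', where $z$ ranges over a Polish space and $E$ is Borel. Here $z$ could be a $\Cz$ summand of $\kappa$, a sequence of RKHS functions that enforce tightness, or a sequence $(\nu_j)$ as in Proposition~\ref{prop:gap}. Any sufficient condition of this form misses some metrizing kernel. In this sense, the universal quantifier in Theorem~\ref{thm:exact} is unavoidable.
\end{remark}

The idea of the proof is to start from a compactly supported kernel and to add \emph{echoes}: distant copies of the kernel, blurred by a measure $R$. Seen from near the origin, a point mass at the center of an echo then looks almost like $R$. We attach a measure of mass less than one to each node of a tree, so that a probability measure builds up only along a branch. The delicate part is to show that no other probability measure can be imitated, not even by spreading mass over many echoes.

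We need three lemmata. In them, $G=\R^d\times D$ with $d\ge0$ and $D$ countable and discrete; the general case will reduce to this one. The first lemma gives the positions and heights of the echoes. The second shows that echoes can be prescribed freely, and that they bound all behavior at infinity.

\begin{lemma}\label{lem:comb}
For every compact $C\subset G$ and $\epsilon>0$, there is an even, finitely supported function $a:G\to[0,1]$ such that $a(0)=1$, $\hat a:=\sum_za(z)e_z\ge0$, no two distinct points of $\supp a$ have their difference in $C$, and $a(z)\ge1-\epsilon$ for some non-zero $z\in\supp a$.
\end{lemma}

\begin{lemma}\label{lem:echo}
Let $M_1,M_2,\dots$ be symmetric, compactly supported, non-negative measures on $G$ with $0\le\hat M_m<1$. There are compact sets $C_1\subset C_2\subset\cdots$ with $K_m\subset C_m$, and a continuous map $I\mapsto\kappa_I=\hat\Lambda_I$ from the subsets of $\N$ to $\Stat(G)$, with the following properties. Put $R_m=M_m$ for $m\in I$ and $R_m=0$ otherwise.
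\begin{enumerate}
\item\label{h1} $\Lambda_I$ has full support.
\item\label{h2} If a subsequence of $(R_m)$ converges weakly to $P\in\PP$, then some escaping sequence converges to $P$ in the MMD of $\kappa_I$.
\item\label{h3} For every probability measure $\nu\ll\Lambda_I$,
\[
\limsup_{m\to\infty}\Big(\sup_{x\in C_{m+1}\setminus C_m}|\hat\nu(x)|-\nu(\hat R_m)\Big)\le0 .
\]
\end{enumerate}
\end{lemma}

The third lemma concerns the measures attached to nodes. Let $(y_i)$ list each point of a countable dense subset of $G$ infinitely often, and let $F_n$ be the convolution of the measures $\frac12\delta_0+\frac14(\delta_{y_i}+\delta_{-y_i})$, $i\le n$. Then $F_n$ is a symmetric, finitely supported probability measure, $0\le\hat F_n\le1$, and $\hat F_n(\xi)\to0$ for every $\xi\ne0$. For a finite or infinite sequence $t=(t(i))$ in $\N$, of length $|t|$, set
\[
P_t:=\sum_{i=1}^{|t|}2^{-i}F_{t(i)} .
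\]
This measure has mass $1-2^{-|t|}$. It is $0$ for the empty sequence, and it is a probability measure when $t$ is infinite.

\begin{lemma}\label{lem:tree}
For every sequence $(t_n)$ in a well-founded tree, there are $\theta<1$ and a subsequence along which $\limsup_n\hat P_{t_n}(\xi)\le\theta$ for all $\xi\ne0$.
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:comb}]
Fix an integer $N\ge\max(2,1/\epsilon)$. If some $z$ satisfies $lz\notin C\cup\{0\}$ for all integers $0<|l|\le2N$, we take the Fej\'er weights $a(lz)=1-|l|/N$ for $|l|<N$, and $a=0$ elsewhere. Such a $z$ exists if $d\ge1$. It also exists if $G$ is discrete and all the subgroups $G_l=\{x:lx=0\}$, $l\in\N$, are finite, because only finitely many $z$ are then excluded. In the remaining case, $G$ is discrete and $G_p$ is infinite for some prime $p$. We then choose $z\in G_p$ outside the finite subgroup generated by $C\cap G_p$, and let $a$ be the indicator of the subgroup generated by $z$. Each non-zero element of that subgroup generates it, so none lies in $C$.
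\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:echo}]
\emph{Construction.} Let $(O_m)$ be a base of non-empty open subsets of $\Gamma$. Start from $\kappa_0(x,y)=\mathbf 1_{\{y=0\}}\prod_{i\le d}(1-|x_i|)_+$, for $(x,y)\in\R^d\times D$. Its spectral measure $\Lambda_0$ is a product of Fej\'er densities and a Haar measure, so it has full support. We define compactly supported kernels $\kappa_m=\hat\Lambda_m\in\Stat(G)$ that depend only on $I\cap\{1,\dots,m\}$, with $\Lambda_m$ of full support. Along the way we choose sets $C_m$ and functions $a_m$ that do not depend on $I$.

At step $m$, there are finitely many possible kernels $\kappa_{m-1}$. Put $S_m=\supp M_m\cup\{0\}$, and choose a symmetric compact set $C_m$ so large that, for each of these kernels,
\begin{enumerate}[label={(C\arabic*)}]
\item\label{C1} $C_m\supset K_m+S_m+\supp\kappa_{m-1}$;
\item\label{C2} $C_m\supset C_{m-1}+\supp a_{m-1}$, if $m\ge2$;
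\item\label{C3} every stationary kernel that agrees with $\kappa_{m-1}$ on $C_m$ has a spectral measure that charges $O_m$.
\end{enumerate}
Condition \ref{C3} holds for all large enough sets. Otherwise, kernels whose spectral measures vanish on $O_m$ would converge locally uniformly to $\kappa_{m-1}$, and \ref{F4} and the portmanteau theorem would give $\Lambda_{m-1}(O_m)=0$.

Let $a_m$ and the point $z_m$ be given by Lemma~\ref{lem:comb} for $C=C_m+C_m$ and $\epsilon=1/m$. Then $z_m\notin C_m$, and the sets $z+C_m$, $z\in\supp a_m$, are pairwise disjoint. Define
\[
\Lambda_m=\big(1-\hat R_m+\hat R_m\hat a_m\big)\,\Lambda_{m-1}.
\]
The factor in parentheses is bounded, even and strictly positive, so $\Lambda_m$ is a spectral measure of full support. Its kernel is
\[
\kappa_m=\kappa_{m-1}+\sum_{z\ne0}a_m(z)\,(\kappa_{m-1}*R_m)(\cdot-z).
\]
By \ref{C1}, the term indexed by $z$ vanishes outside $z+C_m$. So $\kappa_m$ has compact support and agrees with $\kappa_{m-1}$ on $C_m$, and in particular at $0$. This completes step $m$.

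The sets $C_m$ increase and contain $K_m$. Hence $\kappa_m$ converges locally uniformly to some $\kappa_I\in\Stat(G)$, and
\begin{equation}\label{eq:frozen}
\kappa_I=\kappa_{m-1}\quad\text{on }C_m\qquad\text{for all }m.
\end{equation}
This shows that $\kappa_I$ depends continuously on $I$. Together with \ref{C3}, it proves \ref{h1}.

\emph{Behavior at infinity.} Let $f$ be a linear combination of functions $e_y$ with $y\in K_{m_0}$, and let $m\ge m_0$. Put
\[
h(x)=\Lambda_I(e_xf),\qquad h_m(x)=\Lambda_m(e_xf),\qquad r_m(x)=\Lambda_{m-1}(e_xf\hat R_m),
\]
and define $h_{m-1}$ likewise. These are linear combinations of the translates by $-y$ of $\kappa_I$, $\kappa_m$ and $\kappa_{m-1}*R_m$ respectively. So $h_m\to h$ pointwise, and $h_{m-1}$ and $r_m$ vanish outside $C_m$ by \ref{C1}. Moreover $r_m(0)$ involves only values of $\kappa_{m-1}$ on $K_m+S_m\subset C_m$, so \eqref{eq:frozen} gives $r_m(0)=\Lambda_I(f\hat R_m)$. By the definition of $\Lambda_m$,
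\[
h_m=h_{m-1}+\sum_{z\ne0}a_m(z)\,r_m(\cdot-z),
\]
and the terms on the right vanish outside the disjoint sets $C_m$ and $z+C_m$. Hence $h_m=h_{m-1}$ on $C_m$ for all $m\ge m_0$, and so $h=h_m$ on $C_{m+1}$. As $z_m\in C_{m+1}$ by \ref{C2}, we obtain
\begin{equation}\label{eq:peak}
h(z_m)=a_m(z_m)\,\Lambda_I(f\hat R_m).
\end{equation}
If $f\ge0$, then $r_m$ is the transform of a non-negative measure, so $|r_m|\le r_m(0)$. Outside $C_m$, $h_{m-1}$ vanishes and at most one term of the sum is non-zero. Therefore
\begin{equation}\label{eq:bound}
|h(x)|\le\Lambda_I(f\hat R_m)\qquad\text{for }x\in C_{m+1}\setminus C_m,\text{ if }f\ge0 .
\end{equation}
Replacing $f$ by another function changes each side of \eqref{eq:bound} by at most their distance in $L^1(\Lambda_I)$, uniformly in $x$ and $m$. So \ref{h3} follows by approximating the density of $\nu$ as in \ref{F2}.

For \ref{h2}, apply \eqref{eq:peak} to $f=e_{-y}$. Along the given subsequence, dominated convergence yields
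\[
\kappa_I(z_m-y)\longrightarrow\Lambda_I(e_{-y}\hat P)=f_P(y)\qquad\text{for every }y\in G.
\]
The embeddings of the $\delta_{z_m}$ are thus bounded in norm and converge pointwise to $f_P$, so they converge weakly in the RKHS. By Mazur's lemma, for every $j$, some convex combination $Q_j$ of the $\delta_{z_m}$ with $m\ge j$ is within $1/j$ of $P$ in MMD. Since $Q_j(K_j)=0$, the sequence $(Q_j)$ escapes.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:tree}]
If a subsequence has lengths at most $L$, take $\theta=1-2^{-L}$. Otherwise $|t_n|\to\infty$. If each coordinate $t_n(i)$ were bounded in $n$, a diagonal argument would produce a branch. So, for some $i$, $t_n(i)\to\infty$ along a subsequence. Since $\hat P_{t_n}\le1-2^{-i}+2^{-i}\hat F_{t_n(i)}$, we can take $\theta=1-2^{-i}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\emph{The set is coanalytic.} The map $(\kappa,P,Q)\mapsto d_k(P,Q)$ is continuous on $\Stat(G)\times\PP\times\PP$, because the kernels are bounded by $1$ and weakly convergent sequences are tight. Let $d_{LP}$ be the L\'evy--Prokhorov metric. A kernel fails to metrize weak convergence if and only if there is $(P,(P_n),j)\in\PP\times\PP^\N\times\N$ with
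\[
d_k(P_n,P)\le1/n\quad\text{and}\quad d_{LP}(P_n,P)\ge1/j\qquad\text{for all }n.
\]
So the kernels that fail form the projection of a closed set.

\emph{The map $T\mapsto\kappa_T$ when $G=\R^d\times D$.} Enumerate the finite sequences as $t^1,t^2,\dots$, and apply Lemma~\ref{lem:echo} to $M_m=P_{t^m}$. Let $\kappa_T=\hat\Lambda_T$ be the kernel associated with $I=\{m:t^m\in T\}$. It depends continuously on $T$, and $\Lambda_T$ has full support. Since $T$ contains the empty sequence, each $R_m$ equals $P_t$ for some $t\in T$.

If $T$ has a branch $\alpha$, the measures attached to the initial segments of $\alpha$ give a subsequence of $(R_m)$ that converges to $P_\alpha\in\PP$. By Lemma~\ref{lem:echo}\ref{h2}, $\kappa_T$ does not metrize weak convergence.

Now let $T$ be well-founded. Let $(U_j)$ be a decreasing base of open neighborhoods of $0$ in $\Gamma$, and let $\nu_j$ be the normalized restriction of $\Lambda_T$ to the non-empty open set $U_j\setminus\{0\}$. Define
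\[
\Psi:G\to[0,1]^\N,\quad\Psi(x)=\big(|\hat\nu_j(x)|\big)_j,\qquad\text{and}\qquad Z=\bigcap_l\overline{\Psi(G\setminus K_l)} .
\]
We claim that
\begin{equation}\label{eq:claim}
\sup_js_j<1\qquad\text{for every }s\in Z.
\end{equation}
Indeed, $s=\lim_n\Psi(x_n)$ for some $x_n\to\infty$. For large $n$ we have $x_n\in C_{m_n+1}\setminus C_{m_n}$, where $m_n\to\infty$. By Lemma~\ref{lem:tree}, we may assume that $\limsup_n\hat R_{m_n}\le\theta<1$ on $\Gamma\setminus\{0\}$. Lemma~\ref{lem:echo}\ref{h3} and Fatou's lemma then give $s_j\le\limsup_n\nu_j(\hat R_{m_n})\le\theta$ for all $j$, which proves \eqref{eq:claim}.

Suppose that an escaping sequence $(Q_n)$ converges in MMD to $P\in\PP$. Along a subsequence, the images of the $Q_n$ under $\Psi$ converge weakly to a probability measure $\pi$ on the compact space $[0,1]^\N$. By the portmanteau theorem, $\pi$ gives mass one to each closed set $\overline{\Psi(G\setminus K_l)}$, hence to $Z$. By \ref{F1} and \eqref{eq:claim}, for every $j$,
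\[
|\nu_j(\hat P)|=\lim_n|Q_n(\hat\nu_j)|\le\int s_j\dd\pi(s)\le\int\sup_is_i\dd\pi(s)<1 .
\]
The last integral does not depend on $j$, whereas $\nu_j(\hat P)\to\hat P(0)=1$. This is a contradiction. By Theorem~\ref{thm:exact}, $\kappa_T$ metrizes weak convergence.

\emph{General $G$.} By the structure theorem \citep[Thm.~24.30]{hewitt63}, $G$ is the product of some $\R^d$ and a group with a compact open subgroup $W$. So $G/W$ is non-compact and of the form $\R^d\times D$, and its dual is an open subgroup $U$ of $\Gamma$. We may assume $W\ne\{0\}$, i.e.\ $U\ne\Gamma$. Let $\Lambda_T$ be the measure on $U$ constructed above for $G/W$, and fix a symmetric probability measure $\Lambda^*$ with support $\Gamma\setminus U$. Then $\frac12(\Lambda_T+\Lambda^*)$ has full support, and its kernel $k$ depends continuously on $T$. Up to the factor $\frac12$, $k_U$ is the kernel $\kappa_T$ composed with the quotient map $G\to G/W$. This map is proper, so a sequence escapes if and only if its image does. Also, every probability measure on $G/W$ lifts to $G$, using the Haar measure of $W$. Hence condition \ref{e3} of Theorem~\ref{thm:exact} for $k$ is condition \ref{e2} for $\kappa_T$, which holds exactly when $T$ is well-founded.
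\end{proof}

\subsection{Smooth kernels and light-tailed targets}

One might hope to avoid these difficulties by using only very regular kernels. The localization principle shows that this does not help.

\begin{corollary}\label{cor:gauss}
Let $G=\R^d$ and $0<\epsilon<1$. In Theorem~\ref{thm:main}, all the kernels $\kappa_T$ can be chosen real analytic, with $\sup_x|\kappa_T(x)-e^{-|x|^2/2}|\le\epsilon$.
\end{corollary}

\begin{proof}
Let $\mathcal N$ be the standard normal distribution. Choose $r$ with $\mathcal N(|\xi|<r)=\epsilon/2$, and put $g(\xi)=(r-|\xi|)_+$. Replace $\Lambda_T$ by
\[
\mathcal N|_{\{|\xi|\ge r\}}+\frac\epsilon2\,\frac{g\,\Lambda_T}{\Lambda_T(g)} .
\]
This probability measure depends continuously on $T$, has full support, and has the same null sets as $\Lambda_T$ near $0$, so Corollary~\ref{cor:local} applies. It has Gaussian tails and is within $\epsilon$ of $\mathcal N$ in total variation norm, which gives the two properties.
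\end{proof}

One might also hope that it suffices to test a kernel on well-behaved targets. But failure can be made to begin at a prescribed heaviness of tails.

\begin{corollary}\label{cor:tails}
Let $P_*=\mu*\mu$ for a symmetric probability measure $\mu$ on $\R^d$. There is a characteristic stationary kernel that does not control convergence to $P_*$, but controls convergence to every $P$ with
\begin{equation}\label{eq:lighter}
\inf_{\xi:\ \hat P_*(\xi)<1}\ \frac{1-\re\hat P(\xi)}{1-\hat P_*(\xi)}=0 .
\end{equation}
In particular:
\begin{enumerate}
\item some stationary kernel on $\R$ controls convergence to every distribution with a finite mean, but not to the Cauchy distribution;
\item for every measurable $V\ge0$ with $V(x)\to\infty$ as $|x|\to\infty$, some stationary kernel controls convergence to every $P$ with $P(V)<\infty$, but does not metrize weak convergence.
\end{enumerate}
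\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:echo} with $M_m=(1-\frac1m)\,\mu|_{K_m}*\mu|_{K_m}$ and $I=\N$. Since $M_m\to P_*$, part \ref{h2} gives the failure at $P_*$, and part \ref{h3} gives $\gamma(\nu)\ge\nu(1-\hat P_*)$ for all probability measures $\nu\ll\Lambda_I$. Under \eqref{eq:lighter}, the open set $\{1-\re\hat P<(1-\hat P_*)/j\}$ is non-empty for each $j$. Let $\nu_j$ be the normalized restriction of $\Lambda_I$ to it. Then $\gamma(\nu_j)>0$ and $\nu_j(1-\re\hat P)\le\gamma(\nu_j)/j$, so Proposition~\ref{prop:gap} applies.

For (i), take $\hat P_*(\xi)=e^{-|\xi|}$. A finite mean gives $1-\re\hat P(\xi)=o(|\xi|)$ by dominated convergence. For (ii), choose $\xi_i\ne0$ so small that $1-\cos(x\cdot\xi_i)\le4^{-i}(1+V(x))$ for all $x$. Then choose $\alpha(i)$ with $\hat F_{\alpha(i)}(\xi_i)\le1/2$, and let $\mu=P_\alpha$. We get $1-\hat P_*(\xi_i)\ge1-\hat\mu(\xi_i)\ge2^{-i-1}$. So the ratio in \eqref{eq:lighter} at $\xi_i$ is at most $2^{1-i}P(1+V)$.
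\end{proof}

Such failures are never isolated. If $k$ does not control convergence to $P_*$, then by linearity it does not control convergence to $(1-\epsilon)P+\epsilon P_*$ either, for any $P\in\PP$ and $0<\epsilon\le1$. An arbitrarily small contamination can thus spoil any target.

\section{General case: $\X$ Polish and $k$ not stationary}\label{sec:polish}

So far we have relied on a group structure. We now show that the conclusion of Theorem~\ref{thm:main} needs only non-compactness. Let $(\X,d_\X)$ be a complete separable metric space. Let $\Lip(\X)$ be the set of kernels on $\X$ with
\[
k(x,x)\le1\quad\text{and}\quad d_k(\delta_x,\delta_y)\le d_\X(x,y)\qquad\text{for all }x,y.
\]
These kernels are $1$-Lipschitz in each variable. So $\Lip(\X)$ is compact and metrizable for pointwise convergence, which coincides on it with uniform convergence on compact sets. Working with this small class only strengthens the negative result, since a criterion for all bounded continuous kernels would apply to it.

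\begin{theorem}\label{thm:polish}
The kernels in $\Lip(\X)$ that metrize weak convergence form a countable intersection of open sets if $\X$ is compact, and a complete coanalytic set otherwise.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, $(k,P,Q)\mapsto d_k(P,Q)$ is continuous and the set is coanalytic. If $\X$ is compact, Theorem~\ref{thm:source} shows that its complement is the union over $j$ of the projections of the compact sets $\{(k,P,Q):d_k(P,Q)=0,\ d_{LP}(P,Q)\ge1/j\}$.

Let $\X$ be non-compact. By Theorem~\ref{thm:main}, it suffices to construct a continuous map $k\mapsto\tilde k$ from $\Stat(\Z)$ to $\Lip(\X)$ such that $\tilde k$ metrizes weak convergence if and only if $k$ does. As $\X$ is not totally bounded, there are $r\in(0,1]$ and points $x_n$, $n\in\Z$, at mutual distance at least $3r$. Put
\[
u_n=\big(1-d_\X(\cdot,x_n)/r\big)_+,\qquad g=1-\sum_nu_n=\min\big(1,\inf_nd_\X(\cdot,x_n)/r\big).
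\]
Let $(y_j)$ be dense in $\X$. Let $(\varphi_i)_{i\in\N}$ list the constant $1$ and the finite products of the functions $\min(1,d_\X(\cdot,y_j))$, each product being divided by its number of factors. The $\varphi_i$ are $1$-Lipschitz and bounded by $1$. The factors embed $\X$ homeomorphically in $[0,1]^\N$. So, by the Stone--Weierstrass and portmanteau theorems, non-negative measures on $\X$ satisfy $\mu_j\to\mu$ weakly as soon as $\mu_j(\varphi_i)\to\mu(\varphi_i)$ for all $i$. Define
\[
\tilde k(x,y)=\frac{r^2}{20}\Big(\sum_{n,m}u_n(x)u_m(y)\,\langle f_{\delta_n-\delta_0},f_{\delta_m-\delta_0}\rangle_k+g(x)g(y)\sum_i2^{-i}\varphi_i(x)\varphi_i(y)\Big).
\]
The two terms in parentheses have feature maps of norm at most $2$ and $1$, with Lipschitz constants at most $4/r$ and $2/r$. Hence $\tilde k\in\Lip(\X)$. Each value of $\tilde k$ involves finitely many values of $k$, so the map is continuous. For a probability measure $P$ on $\X$, let $\Pi P=\sum_nP(u_n)\delta_n+P(g)\delta_0$, a probability measure on $\Z$. Then
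\begin{equation}\label{eq:split}
\frac{20}{r^2}\,d_{\tilde k}(P,Q)^2=d_k(\Pi P,\Pi Q)^2+\sum_i2^{-i}\big(P(g\varphi_i)-Q(g\varphi_i)\big)^2 .
\end{equation}

For measures carried by the closed discrete set $\{x_n\}$, the last sum vanishes and $\Pi$ merely relabels $x_n$ as $n$. So if $\tilde k$ metrizes weak convergence, then $k$ does.

Conversely, suppose that $k$ does and that $d_{\tilde k}(P_j,P)\to0$. By \eqref{eq:split}, $gP_j\to gP$ weakly, and $\Pi P_j\to\Pi P$ weakly, hence in total variation. Together these give $\sum_n|P_j(u_n)-P(u_n)|\to0$. Let $f$ be bounded and Lipschitz, and write $f=\sum_nf(x_n)u_n+f_1$. The integrals of the first part converge. The function $f_1$ is bounded, Lipschitz and zero at every $x_n$, so $|f_1|\le Mg$ for some $M$. For $\epsilon>0$, it is therefore uniformly within $M\epsilon$ of $g\cdot f_1/(g+\epsilon)$, whose integrals converge because $gP_j\to gP$ weakly. Hence $P_j(f)\to P(f)$, and $P_j\to P$ weakly.
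\end{proof}

\section{Conclusion}\label{sec:conclusion}

Methods that minimize or threshold an MMD rely on it to detect a failure of weak convergence. For characteristic stationary kernels, we have shown that this ability is decided at the lowest frequencies. For kernels assembled from the usual building blocks, it can be read off the spectral measure, whether or not they vanish at infinity. For kernels in general, no Borel criterion and no Borel-checkable certificate can capture it, even on the real line and even close to the Gaussian kernel. The contrast between compact and non-compact spaces found by \citet{simon23} is therefore as strong as it could be: metrization is a simple property on the former and a complete coanalytic one on the latter. Further Borel criteria will have to restrict either the kernels or the targets. Invariant kernels on non-abelian groups and unbounded translation invariant MMDs are two natural classes to examine next.

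\begin{thebibliography}{99}

\bibitem[Barp et~al.(2024)]{barp24}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey.
Targeted separation and convergence with kernel discrepancies.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Briol et~al.(2019)]{briol19}
F.-X. Briol, A.~Barp, A.~B. Duncan, and M.~Girolami.
Statistical inference for generative models with maximum mean discrepancy.
arXiv:1906.05944, 2019.

\bibitem[Chen et~al.(2010)]{chen10}
Y.~Chen, M.~Welling, and A.~Smola.
Super-samples from kernel herding.
In \emph{Uncertainty in Artificial Intelligence}, 2010.

\bibitem[Duvenaud et~al.(2013)]{duvenaud13}
D.~Duvenaud, J.~R. Lloyd, R.~Grosse, J.~B. Tenenbaum, and Z.~Ghahramani.
Structure discovery in nonparametric regression through compositional kernel search.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Fukumizu et~al.(2009)]{fukumizu09}
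K.~Fukumizu, B.~K. Sriperumbudur, A.~Gretton, and B.~Sch\"olkopf.
Characteristic kernels on groups and semigroups.
In \emph{Advances in Neural Information Processing Systems 21}, 2009.

\bibitem[Gretton et~al.(2012)]{gretton12}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Guilbart(1978)]{guilbart78}
C.~Guilbart.
\emph{\'Etude des produits scalaires sur l'espace des mesures: estimation par projections}.
Thesis, Universit\'e des Sciences et Techniques de Lille, 1978.

\bibitem[Hewitt and Ross(1963)]{hewitt63}
E.~Hewitt and K.~A. Ross.
\emph{Abstract Harmonic Analysis I}. Springer, 1963.

\bibitem[Host et~al.(1986)]{hmp86}
B.~Host, J.-F. M\'ela, and F.~Parreau.
\emph{Analyse harmonique des mesures}. Ast\'erisque 135--136, 1986.

\bibitem[Janvresse et~al.(2015)]{janvresse15}
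\'E.~Janvresse, A.~A. Prikhod'ko, T.~de~la Rue, and V.~V. Ryzhikov.
Weak limits of powers of Chacon's automorphism.
\emph{Ergodic Theory and Dynamical Systems}, 35, 2015.

\bibitem[Kaufman(1984)]{kaufman84}
R.~Kaufman.
Fourier transforms and descriptive set theory.
\emph{Mathematika}, 31, 1984.

\bibitem[Kechris(1995)]{kechris95}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kechris and Louveau(1987)]{kl87}
A.~S. Kechris and A.~Louveau.
\emph{Descriptive Set Theory and the Structure of Sets of Uniqueness}.
Cambridge University Press, 1987.

\bibitem[Modeste and Dombry(2024)]{modeste24}
T.~Modeste and C.~Dombry.
Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances.
\emph{Journal of Machine Learning Research}, 25(237):1--39, 2024.

\bibitem[Rudin(1962)]{rudin62}
W.~Rudin.
\emph{Fourier Analysis on Groups}. Interscience, 1962.

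\bibitem[Simon-Gabriel and Sch\"olkopf(2018)]{simon18}
C.-J. Simon-Gabriel and B.~Sch\"olkopf.
Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions.
\emph{Journal of Machine Learning Research}, 19(44):1--29, 2018.

\bibitem[Simon-Gabriel et~al.(2023)]{simon23}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf, and L.~Mackey.
Metrizing weak convergence with maximum mean discrepancies.
\emph{Journal of Machine Learning Research}, 24(184):1--20, 2023. arXiv:2006.09268.

\bibitem[Sriperumbudur(2016)]{sri16}
B.~K. Sriperumbudur.
On the optimal estimation of probability measures in weak and strong topologies.
\emph{Bernoulli}, 22(3):1839--1893, 2016.

\bibitem[Sriperumbudur et~al.(2010)]{sri10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet.
Hilbert space embeddings and metrics on probability measures.
\emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

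\end{thebibliography}

\end{document}
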